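# Almost-Sure Stability and Learning Curves of the Fusion-Center Diffusion LMS and NLMS Algorithms without the Independence Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic models of the diffusion LMS and normalized LMS algorithms usually treat successive input vectors as independent. A tapped delay line violates this assumption, and existing justifications require small step-sizes. This paper proves that, for a large network with a fusion center, the independence model describes individual runs at large step-sizes, on both sides of its stability boundary. The nodal inputs are white and may be cyclostationary and non-Gaussian. The filter length $N$ may range from a fixed fraction of the number of nodes $M$ up to $\exp(M^\delta)$. The squared weight deviation is shown to follow the model with a vanishing relative error, in the transient phase and in steady state. For continuous inputs, its almost-sure exponential rate is bounded from above and from below by that of the model. In particular, the almost-sure critical normalized step-size for stationary inputs and uniform weights is asymptotic to $2M/(M+N)$.

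**KEYWORDS:**

Adaptive Filters, Diffusion Algorithms, Independence Theory, Almost-Sure Stability, Cyclostationary Inputs, Free Probability

# 1 INTRODUCTION

Eweda, Bershad and Bermudez [1] derived simple models of the fusion-center diffusion LMS (FC-DLMS) and normalized LMS (FC-DNLMS) algorithms for cyclostationary white inputs. Their models predict that a network of $M$ nodes with $N$ taps tolerates a normalized step-size of about $2M/(M+N)$. For long filters, this is $M$ times the limit of a single node. The derivation uses the Independence Theory (IT), which treats the weights as independent of the current input vector. However, two successive input vectors share all but one of their samples, and at these step-sizes the weights are formed largely from samples that are still in the delay line. The agreement with simulations in [1] therefore calls for an explanation.

Earlier work on dependent inputs does not provide one. Refs. [2-5] establish stability, or the accuracy of the IT, for sufficiently small step-sizes. Ref. [6] treats diffusion networks with dependent inputs, but does not locate the stability boundary. Exact expectation analysis [7, 8] allows any step-size, but is feasible only for very short filters. The wave theory [9] addresses one long filter by heuristic arguments. Ref. [10] showed that mean-square and almost-sure behaviors can differ greatly at large step-sizes, which makes it important to know what a single run does. That question concerns the growth of a product of random matrices. Growth rates of large products have been studied for independent factors [11, 12] and for free operators [13]. Here, any $N$ consecutive factors share samples. For a single matrix built from many Gaussian delay lines, Loubaton [14] showed that the singular values are located as if the entries were independent.

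The present paper removes the IT for large networks. Two results are proved for both algorithms: 1) the almost-sure exponential rate of the weight deviation is that of the model, whether the model is stable or unstable, and 2) the squared deviation in a single run follows the learning curve of the model, including its tracking and steady-state behavior. To our knowledge, neither result was previously available at step-sizes comparable to the stability limit.

The analysis uses the linearization idea of [15] and the spectral comparison theorems of [16, 17], which replace random samples by free operators. The factorization of the resulting operator follows the method of [18]. Three steps are specific to the present problem. The first is an identity showing that the delay-line correlations cancel in the free model, because a given tap never holds the same sample twice. The second is a half-order summation in time, which makes the comparison accurate for filters much longer than $M$. The third is a lower bound over infinite time, obtained by showing that fresh samples prevent the deviation from remaining in a slowly growing direction.

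Section 2 gives the model, the assumptions and the results. Section 3 analyzes one block of iterations of the FC-DLMS algorithm, and Section 4 joins the blocks. Section 5 treats the FC-DNLMS algorithm. Section 6 discusses the consequences and the limits of the results, and Section 7 concludes. Three auxiliary lemmas are proved in the Appendix.

# 2 FORMULATION OF THE PROBLEM

## 2.1 The Algorithms

The input of node $j$ is $x_j(n)=\sigma_{xj}(n)s_j(n)$, where $\sigma_{xj}(n)\ge0$ is deterministic and $s_j(n)$ is random. The node observes $X_j(n)=[x_j(n),\dots,x_j(n-N+1)]^T$ and the output $X_j^T(n)H(n)+n_j(n)$. The unknown system obeys $H(n+1)=H(n)+Q(n)$. Each node makes an LMS update with step-size $\mu_j$, or an NLMS update with step-size $\xi_j$. The fusion center averages the results with weights $c_j>0$ that sum to one.

Put $\mu_j(n)=\mu_j$ for LMS and $\mu_j(n)=\xi_j/\mathbb E|X_j(n)|^2$ for NLMS. For the taps $i=0,\dots,N-1$, define

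$$a_{ji}(n)=c_j\mu_j(n)\sigma_{xj}^2(n-i),\qquad Y_{ji}(n)=\sqrt{a_{ji}(n)}\,s_j(n-i),\qquad \zeta_j(n)=\sqrt{c_j\mu_j(n)}\,n_j(n).$$

Let $\Omega(n)=I$ for LMS and $\Omega(n)=\mathrm{diag}\big(|X_j(n)|^2/\mathbb E|X_j(n)|^2\big)$ for NLMS. For either order of combining and adapting, the deviation $P(n)$ of the fused estimate from $H(n)$ satisfies [1, eqs. (14), (32), (57)]

$$P(n+1)=A(n)P(n)+Y^T(n)\Omega^{-1}(n)\zeta(n)-Q(n),\qquad A(n)=I-Y^T(n)\Omega^{-1}(n)Y(n). \tag{1}$$

The initial value $P(0)$ is deterministic. We write $\Phi(n,m)=A(n-1)\cdots A(m)$.

## 2.2 The Independence Model

Let $\mathbf a_j(n)$ be the column vector with entries $a_{ji}(n)$, and let $\psi_j=\mathbb E s_j^4(n)$. Define

$$d_i(n)=\sum_j a_{ji}(n),\qquad \beta_{ir}(n)=\sum_j a_{ji}(n)a_{jr}(n),\qquad D(n)=\mathrm{diag}(d_i(n)),$$

$$T(n)=(I-D(n))^2+\sum_j\mathbf a_j(n)\mathbf a_j^T(n),\qquad T_\psi(n)=T(n)+\mathrm{diag}\Big(\sum_j(\psi_j-2)a_{ji}^2(n)\Big). \tag{2}$$

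Both matrices are symmetric with nonnegative entries. The mean-square deviation (MSD) model of [1, eqs. (25)-(29), (65)-(68)] is

$$K(n+1)=T_\psi(n)K(n)+\gamma(n),\qquad \mathrm{MSD}(n)=\mathbf 1^TK(n), \tag{3}$$

where $K_i(0)=P_i^2(0)$ and $\gamma_i(n)=\sum_ja_{ji}(n)\mathbb E\zeta_j^2(n)+\sigma_q^2$. Throughout, $\mathrm{MSD}(n)$ denotes the output of this deterministic recursion.

## 2.3 Statistical Assumptions

Fix any $B\ge1$ and put $h=M/N$.

**A1.** The $s_j(n)$ are independent and identically distributed in $n$, and independent across nodes. They have zero mean, unit variance and $\mathbb E|s_j(n)|^{4+1/B}\le B$. For NLMS, also $c_j\xi_j\ge1/B$ and $\mathbb P(|s_j(n)|\le x)\le Bx^{1/B}$ for $x>0$.

**A2.** For all indices, $a_{ji}(n)\le B/N$ and $\beta_{ir}(n)\ge h/(BN)$.

**A3.** Let $\Delta_{ir}=h^{-1}\sup_n|d_i(n)-d_r(n)|$. For each tap $i$ and each $x\in[M^{-1/B},1]$, at least $xN/B$ taps $r$ satisfy $\Delta_{ir}\le x$.

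**A4** (used only for the almost-sure lower bound). For all indices, $a_{ji}(n)\ge1/(BN)$. Also, $\mathbb P(|s_j(n)-u|\le x)\le Bx^{1/B}$ for all real $u$ and all $x>0$.

**A5** (used only for the learning curve). All $n_j(n)$ and $Q_i(n)$ are mutually independent and independent of the inputs. They have zero mean, variances $\sigma_{nj}^2$ and $\sigma_q^2$, and kurtosis at most $B$. The numbers $\mathbb E\zeta_j^2(n)$ are within a factor $B$ of each other. Zero noise is allowed.

Assumption A2 describes the large step-size regime. For weights of order $1/M$, each nodal step-size is of order $M$ times the limit of an isolated node. A2 implies

$$h/B^2\le d_i(n)\le Bh,\qquad \beta_{ir}(n)\le B^2h/N,\qquad \sum_i a_{ji}(n)\le B. \tag{4}$$

Assumption A3 prevents a few taps from dominating the model. When $c_j\mu_j(n)=O(1/N)$, it holds with a suitable $B$ in each of the following cases.

1. The powers are constant, or have a common bounded integer period $T_0$. Take $r\equiv i$ modulo $T_0$.
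2. The powers are $F_j(n/T_0)$, where the $F_j$ are 1-periodic and uniformly Lipschitz and $T_0>0$ is arbitrary. By the pigeonhole principle, a constant times $xN$ of the shifts $u\le(N-1)/2$ have $u/T_0$ within a small multiple of $x$ of an integer. Take $r=i\pm u$. This covers slow, moderate and fast sinusoidal variations.
3. The powers are bounded sinusoids with the frequencies $2\pi/2^j$ used in [1]. Then $\Delta_{ir}=O(M^{-1}\log N)$, which suffices in the range (5) below.

The Gaussian, uniform, Laplacian and fifth-power Gaussian distributions satisfy the distributional conditions in A1 and A4.

## 2.4 Main Results

There are $\delta>0$ and $M_0$, depending only on $B$, such that the following theorems hold for both algorithms whenever

$$M\ge M_0,\qquad M/B\le N\le\exp(M^\delta). \tag{5}$$

**Theorem 1 (almost-sure rate).** *Let $\zeta=0$, $Q=0$ and $P(0)\ne0$. Under A1-A3, almost surely,*

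$$\limsup_{n\to\infty}\frac1n\log\frac{\|\Phi(n,0)\|^2}{\mathrm{MSD}(n)}\le hM^{-\delta}. \tag{6}$$

*Under A1-A4, almost surely,*

$$\liminf_{n\to\infty}\frac1n\log\frac{|P(n)|^2}{\mathrm{MSD}(n)}\ge-hM^{-\delta}. \tag{7}$$

The natural scale of the rate of (3) is $h$, so $M^{-\delta}$ is the error relative to that scale. Time tends to infinity here with $M$ and $N$ fixed.

**Theorem 2 (learning curve).** *Assume A1-A3 and A5.*

*(a) For each $n\le M^\delta/h$, with probability at least $1-M^{-\delta}$,*

$$\big||P(n)|^2-\mathrm{MSD}(n)\big|\le M^{-\delta}\,\mathrm{MSD}(n).$$

*(b) Suppose that the model is uniformly stable, in the sense that entrywise*

$$T_\psi(m)\cdots T_\psi(n-1)\mathbf 1\le N\exp\big(-M^{-\delta}h(n-m)\big)\mathbf 1\qquad(0\le m<n). \tag{8}$$

*Then for each $n\ge0$, with probability at least $1-M^{-\delta}$,*

$$\big||P(n)|^2-\mathrm{MSD}(n)\big|\le M^{-\delta}\,\mathrm{MSD}(n)+e^{-M^\delta}|P(0)|^2.$$

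# 3 STOCHASTIC ANALYSIS OF THE FUSION CENTER OVER ONE BLOCK

Sections 3 and 4 assume $\Omega=I$, but allow the deterministic step-sizes $\mu_j(n)$ to vary with time.

The letter $C$, the symbol $O(\cdot)$ and the relation $\asymp$ refer to constants that depend only on $B$. Put

$$L=M^{4\delta},\qquad k_*=\lceil L/h\rceil,\qquad \epsilon=\frac1{20B},\qquad \tau=N^{1/2-\epsilon}.$$

The exponent in $L^{O(1)}$ is always an absolute constant. We choose $\delta$ so small that each of the finitely many products $L^{O(1)}M^{-\epsilon/3}$ below tends to zero. We then take $M_0$ large. Thus $\log N\le L^{1/4}$ and $k_*\le2L/h<N$.

## 3.1 Growth of the Model

Let $b(m,n)=T(m)\cdots T(n-1)\mathbf 1$, with $b(n,n)=\mathbf 1$. The next lemma is proved in Appendix A.

**Lemma 1.** *There is a positive sequence $g(n)$ with $|\log(g(n+1)/g(n))|\le Ch$ such that, for all $i$ and $m\le n$,*

$$b_i(m,n)\asymp g(n)/g(m),\qquad [T_\psi(m)\cdots T_\psi(n-1)\mathbf 1]_i=b_i(m,n)\,e^{O(h(n-m)/N)}.$$

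Put $w(n)=\sqrt{g(n)}$. Solving (3) gives

$$\mathrm{MSD}(n)=e^{O(hn/N)}\Big[b(0,n)^TK(0)+\sum_{l<n}b(l+1,n)^T\gamma(l)\Big]. \tag{9}$$

## 3.2 The Block as a Linear System

A block consists of $k\le k_*$ consecutive updates. Shift time so that they occur at $n=0,\dots,k-1$, and scale $g$ so that $g(0)=1$. The block involves at most $2MN$ samples $s_\alpha=s_j(t)$, indexed by $\alpha=(j,t)$.

A *tap signal* has coordinates $(n,i)$ with $0\le n\le k$. A *node signal* has coordinates $(n,j)$ with $0\le n<k$. For a tap signal $f$ and a node signal $z$, consider

$$p(0)=f(0),\qquad e(n)=Y(n)p(n)+z(n),\qquad p(n+1)=\frac{w(n)}{w(n+1)}\big[p(n)-Y^T(n)e(n)\big]+f(n+1). \tag{10}$$

Define $\Theta(f,z)=p(k)$. Eq. (1) is the case

$$p=P/w,\qquad f(0)=P(0),\qquad f(n+1)=-Q(n)/w(n+1),\qquad z(n)=-\zeta(n)/w(n). \tag{11}$$

Let $Y$ and $D$ act at each time $n<k$ by $Y(n)$ and $D(n)$, and by zero at time $k$. Let $S_0$ be the unit delay of tap signals. Let $S$ be the same delay with the factor $w(n)/w(n+1)$. The half-order summation is

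$$J=(I-S_0)^{-1/2}=\sum_{m=0}^k\binom{2m}{m}4^{-m}S_0^m.$$

Its coefficients are at most $(m+1)^{-1/2}$. Hence $\|J\|^2\le CL/h$, and every row and column of $J$ has squared norm at most $L$. Put

$$\mathcal J=\begin{bmatrix}J&0\\0&I\end{bmatrix},\qquad \mathcal L=\mathcal J\begin{bmatrix}I-S&SY^T\\-Y&I\end{bmatrix}\mathcal J,\qquad \Pi(p,e)=(Jp)(k).$$

Eq. (10) then gives

$$\Theta=\Pi\mathcal L^{-1}\mathcal J,\qquad\|\Pi\|^2\le L. \tag{12}$$

The matrix $\mathcal L$ is affine in the samples. Let $\mathcal L_\alpha$ be the coefficient of $s_\alpha$. The sample $s_j(t)$ enters $YJ$ only in the rows $(n,j)$, and in that row only in the columns of tap $n-t$. Different samples therefore occupy disjoint positions. The at most $k$ rows of a given sample lie on different taps, so they are orthogonal. Each has a coefficient vector of squared norm at most $BL/N$. The same holds for the columns of $JSY^T$, up to a constant. Thus

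$$\|\mathcal L_\alpha\|^2\le CL/N,\qquad\|\mathcal L_\alpha\|_F^2\le CL^2/M. \tag{13}$$

The model predicts the following energy gains for the inputs $f_i(n)$ and $z_j(n)$:

$$\omega_i(n)=\frac{g(n)}{g(k)}b_i(n,k),\qquad Z_j(n)=\frac{g(n)}{g(k)}\mathbf a_j^T(n)b(n+1,k). \tag{14}$$

Lemma 1 gives $\omega_i(n)\asymp1$ and $Z_j(n)\asymp\sum_ia_{ji}(n)$. Let $\Xi=\mathrm{diag}(\omega,Z)$. This prediction will be verified on two types of deterministic *test subspaces* of inputs.

- **Type I:** the line spanned by an input $(f,0)$ with $f$ supported at one time, or by one coordinate vector of $z$.
- **Type II:** for fixed $j$ and $0\le t<k$, the span of the coordinates $f_{n-t}(n+1)$ and $z_j(n)$, $t\le n<k$.

Let $E$ be a matrix whose columns are an orthonormal basis of a test subspace. No tap occurs at two different times in such a subspace. Hence $\|\mathcal JE\|^2\le L$.

## 3.3 Behavior of the Free Model

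Let $\ell_\alpha$ be the creation operators on the full Fock space. They satisfy $\ell_\alpha^*\ell_{\alpha'}=\delta_{\alpha\alpha'}I$, and the operators $\ell_\alpha+\ell_\alpha^*$ form a free semicircular family. A hat denotes the replacement of $s_\alpha$ by $\ell_\alpha+\ell_\alpha^*$. Scalar matrices act as the identity on the Fock space.

**Lemma 2.** *We have $\|\hat{\mathcal L}^{-1}\|\le L^{O(1)}$. For every test subspace, $\|E^T(\hat\Theta^*\hat\Theta-\Xi)E\|\le L^{O(1)}M^{-1/2}$.*

The proof takes the rest of this subsection.

### 3.3.1 Cancellation of the delay-line correlations

Write $\hat Y=U+V$, where $U$ contains the operators $\ell_\alpha$ and $V$ contains the operators $\ell_\alpha^*$. Let $Z'$ be a scalar diagonal matrix on node signals. Let $G$ be a scalar matrix on tap signals that does not couple different taps, with entries $G_i(n,m)$. Then

$$U^*Z'U=\mathrm{diag}_{(n,i)}\Big(\sum_ja_{ji}(n)Z'_j(n)\Big),\qquad VGV^*=\mathrm{diag}_{(n,j)}\Big(\sum_ia_{ji}(n)G_i(n,n)\Big). \tag{15}$$

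The first identity follows from $\ell^*_{j,n-i}\ell_{j,n-r}=\delta_{ir}I$. The second follows from $\ell^*_{j,n-i}\ell_{l,m-i}=\delta_{jl}\delta_{nm}I$. It expresses the fact that tap $i$ never holds the same sample at two times.

Let $R=[I-S(I-D)]^{-1}$, so that

$$R_i(n,m)=\frac{w(m)}{w(n)}\prod_{l=m}^{n-1}(1-d_i(l)),\qquad n\ge m.$$

Define

$$\mathcal G=\begin{bmatrix}J^{-1}RJ^{-1}&0\\0&I\end{bmatrix},\qquad \mathcal C=\begin{bmatrix}0&JSV^*\\-UJ&0\end{bmatrix},\qquad \mathcal A=\begin{bmatrix}0&JSU^*\\-VJ&0\end{bmatrix}.$$

Thus $\mathcal C=\sum\mathcal L_\alpha\otimes\ell_\alpha$ and $\mathcal A=\sum\mathcal L_\alpha\otimes\ell_\alpha^*$. Eq. (15) gives $U^*U=D$. It also gives $VRSV^*=0$, because $RS$ is strictly causal. Hence $\mathcal A\mathcal G\mathcal C=\mathrm{diag}(-JSDJ,0)$, and

$$\hat{\mathcal L}=(I+\mathcal A\mathcal G)\,\mathcal G^{-1}(I+\mathcal G\mathcal C). \tag{16}$$

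### 3.3.2 Norm of the inverse

Eqs. (4) and (15), with the bounds on $J$, give

$$\Big\|\sum\mathcal L_\alpha^T\mathcal L_\alpha\Big\|=\|\mathcal C\|^2\le CL,\qquad\Big\|\sum\mathcal L_\alpha\mathcal L_\alpha^T\Big\|=\|\mathcal A\|^2\le CL. \tag{17}$$

Since $R_i^2(n,m)\le b_i(m,n)g(m)/g(n)\le C$, we have $\|R\|\le CL/h$. The matrix $E_0=R^{-1}-J^{-2}=S_0-S(I-D)$ has norm at most $Ch$. Two uses of the resolvent identity give

$$J^{-1}RJ^{-1}=I-JE_0J+JE_0RE_0J.$$

Hence $\|\mathcal G\|\le CL^2$.

The Schur complements of $I+\mathcal G\mathcal C$ and $I+\mathcal A\mathcal G$ on node signals are $I+F_1$ and $I+F_2$, where $F_1=URSV^*$ and $F_2=VRSU^*$. For a vector $y$ indexed by $(n,j)$, eq. (15) gives

$$F_1^*\,\mathrm{diag}(y)F_1=\mathrm{diag}(\mathcal Ky),\qquad F_2\,\mathrm{diag}(y)F_2^*=\mathrm{diag}(\mathcal K^Ty).$$

Here $\mathcal K$ is the nonnegative matrix with entries

$$\mathcal K_{(m,j),(n,l)}=\frac{g(m)}{g(n)}\,\mathbf a_j^T(m)\prod_{m<t<n}(I-D(t))^2\,\mathbf a_l(n)$$

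for $m<n$, and zero otherwise. Expanding each $T(t)$ according to (2) shows that the corresponding entry of $\sum_{r\ge1}\mathcal K^r$ is

$$\frac{g(m)}{g(n)}\,\mathbf a_j^T(m)T(m+1)\cdots T(n-1)\mathbf a_l(n)\le\frac CN.$$

The inequality uses A2 and Lemma 1. There are $kM\le2LN$ entries in each row and column. Therefore $y=(I-\mathcal K)^{-1}\mathbf 1$ satisfies $\mathbf 1\le y\le CL\mathbf 1$, and $\mathcal Ky=y-\mathbf 1\le(1-1/(CL))y$. It follows that

$$\|F_1^r\|^2=\|\mathcal K^r\mathbf 1\|_\infty\le CL\big(1-1/(CL)\big)^r.$$

The same argument with $\mathcal K^T$ applies to $F_2$. The Neumann series give $\|(I+F_1)^{-1}\|+\|(I+F_2)^{-1}\|\le CL^{3/2}$. Both outer factors in (16) thus have inverses of norm $L^{O(1)}$. This proves the first assertion of Lemma 2.

### 3.3.3 Energy gains

Let $\Gamma$ be the diagonal matrix on tap signals with $\Gamma_i(k)=1$ and $\Gamma_i(n)=\sum_ja_{ji}(n)Z_j(n)\le Ch$ for $n<k$. The diagonal entries of $R^T\Gamma R$ equal one at time $k$ and satisfy

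$$y_i(n)=\Gamma_i(n)+\frac{g(n)}{g(n+1)}(1-d_i(n))^2\,y_i(n+1).$$

By (2) and (14), $\omega$ satisfies the same recursion. Hence the diagonal of $R^T\Gamma R$ is $\omega$, and (15) gives $VS^TR^T\Gamma RSV^*=Z$.

Put $F=-\mathcal G\mathcal C$ and $\Sigma=\mathcal J^T\mathrm{diag}(\Gamma,Z)\mathcal J$. Then $\|\Sigma\|\le CL$, and the preceding identities state that

$$\Sigma=\Pi^T\Pi+F^*\Sigma F.$$

With $O=(I-F)^{-1}=I+FO$, this implies

$$O^*\Pi^T\Pi O=\Sigma+\Sigma FO+(\Sigma FO)^*. \tag{18}$$

Let $W=\mathcal G\mathcal JE$. We claim that, for $W'=W$ and for $W'=\mathcal G^T\Sigma W$,

$$\|\mathcal AW'\|+\|\mathcal C^*W'\|\le CLM^{-1/2}\|W'\|. \tag{19}$$

For Type I, $W'$ is a single scalar vector $x$. The $\mathcal L_\alpha$ have disjoint supports, so Bessel's inequality and (13) give

$$\|\mathcal Ax\|^2=\sup_{|y|=1}\sum_\alpha(y^T\mathcal L_\alpha x)^2\le CL^2M^{-1}|x|^2.$$

The bound for $\mathcal C^*$ follows by transposition.

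For Type II, note that $\mathcal J$, $\mathcal G$ and $\Sigma$ do not couple different taps or nodes. The range of $W'$ is therefore supported on the first $k$ taps and on node $j$. By (15), the restrictions of $VJ$ and $VS^TJ^T$ to those taps have squared norm at most $CkL/N$. The restrictions of $JSU^*$ and $J^TU^*$ to node $j$ have squared norm at most $C\|J\|^2/N$. Both bounds are at most $CL^2/M$. This proves (19).

Eqs. (12) and (16) give

$$\hat\Theta E=\Pi O\big[W-\mathcal G(I+\mathcal A\mathcal G)^{-1}\mathcal AW\big].$$

The second term in brackets has norm $L^{O(1)}M^{-1/2}$ by (19). So does $F^*\Sigma W=-\mathcal C^*\mathcal G^T\Sigma W$. By (18), $E^T\hat\Theta^*\hat\Theta E$ is therefore within $L^{O(1)}M^{-1/2}$ of

$$W^T\Sigma W=E^T\mathrm{diag}(R^T\Gamma R,Z)E=E^T\Xi E.$$

The last equality holds because no tap occurs at two times in the test subspace. This completes the proof of Lemma 2. ∎

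## 3.4 Behavior for the Actual Inputs

Call $\mathcal X=\mathcal X_0+\sum s_\alpha\mathcal X_\alpha$ *admissible* if it is real and square of order at most $N^3$, and the $\mathcal X_\alpha$ have disjoint supports and obey the bounds in (13) and (17). No condition is placed on the deterministic matrix $\mathcal X_0$.

Let $\mathcal E$ be the event that all samples of the block satisfy $|s_\alpha|\le\tau$. Since $\tau^{4+1/B}\ge N^{2+5\epsilon}$, A1 gives $\mathbb P(\mathcal E^c)\le2BhN^{-5\epsilon}$. The next lemma is derived from [17] in Appendix B.

**Lemma 3.** *Let $\mathcal X$ be admissible and $\|\hat{\mathcal X}^{-1}\|\le K_0$, where $K_0=L^{O(1)}$. Then $\|\mathcal X^{-1}\|\le2K_0$ on $\mathcal E$, except on an event of probability at most $N^{-11}$.*

Put $k_0=\lceil4B^3/h\rceil$.

**Proposition 1.** *Fix a block and at most $N^3$ test subspaces. With probability at least $1-hN^{-\epsilon}$, the following statements hold.*

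1. *The event $\mathcal E$ occurs, and $\|\mathcal L^{-1}\|\le L^{O(1)}$.*
2. *For each of the test subspaces, $\|E^T(\Theta^T\Theta-\Xi)E\|\le1/L$.*
3. *If $k=k_*$, then $\sum_{n<k_0}Y^T(n)Y(n)\ge I/C$.*

*Proof.* Statement 1 follows from Lemmas 2 and 3.

For statement 2, take $\Lambda\ge1$ and consider the block triangular system

$$\begin{aligned}x_1&=y_1,&\quad\mathcal Lx_2-\Lambda\mathcal JEx_1&=y_2,\\ \mathcal L^Tx_3-\Pi^T\Pi x_2&=y_3,&\quad x_4-\Lambda(\mathcal JE)^Tx_3+\Lambda^2E^T\Xi Ex_1&=y_4.\end{aligned}$$

Its matrix is admissible. The block of its inverse that maps $y_1$ to $x_4$ is $\Lambda^2E^T(\Theta^T\Theta-\Xi)E$. By Lemma 2, there is an absolute constant $C_1$ such that the inverse of the free version has norm at most

$$\Lambda L^{C_1}+\Lambda^2L^{C_1}M^{-1/2}.$$

Choose $\Lambda=L^{C_1+2}$. This norm is then at most $2\Lambda L^{C_1}$. Lemma 3 gives $\|E^T(\Theta^T\Theta-\Xi)E\|\le4L^{-2}$.

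For statement 3, stack $Y(0),\dots,Y(k_0-1)$ vertically into $\mathsf Y$, and write $\hat{\mathsf Y}=\mathsf U+\mathsf V$ as before. The calculation in (15) gives

$$\mathsf U^*\mathsf U=\sum_{n<k_0}D(n)\ge4BI,\qquad \|\mathsf U\|\le C,\qquad \mathsf V\mathsf V^*\le BI.$$

Hence $I\le\hat{\mathsf Y}^*\hat{\mathsf Y}\le CI$. The matrix $\begin{bmatrix}I&\mathsf Y\\\mathsf Y^T&0\end{bmatrix}$ is admissible, because each sample occurs at most once in any row or column of $\mathsf Y$ and at most $k_0$ times in all. Its free version has an inverse of norm at most $C$. Lemma 3 then bounds the lower right block $-(\mathsf Y^T\mathsf Y)^{-1}$ of its inverse.

A union bound completes the proof. ∎

A block is called *good* when these statements hold. This event depends only on the samples of the block. On a good block, (12) shows that the restriction of $\Theta$ to inputs at one time has norm $L^{O(1)}$. In particular,

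$$\|\Phi(k,m)\|\le L^{O(1)}w(k)/w(m),\qquad0\le m\le k. \tag{20}$$

# 4 LONG-TERM BEHAVIOR OF THE FC-DLMS ALGORITHM

Call a nonnegative random variable *moderate* if the probability that it exceeds $x$ is at most $N^Cx^{-1/C}$ for all $x>0$. Products of a bounded number of moderate variables, and sums of $N^C$ of them, are moderate. Since $\mathbb E\|Y(n)\|_F^2\le BM$, the norm $\|A(n)\|$ is moderate. Appendix C proves the following lemma.

**Lemma 4.** *Under A4, $A(n)$ is almost surely invertible and $\|A^{-1}(n)\|$ is moderate.*

Divide time into blocks of length $k=k_*$, indexed by $\nu$. Let $\mathcal B_\nu$ be the event that block $\nu$ is not good. Put

$$\chi_\nu=\sum_{n\in\text{block }\nu}\Big(\log^+\|A(n)\|+\log^+\|A^{-1}(n)\|+\Big|\log\frac{g(n+1)}{g(n)}\Big|\Big).$$

The inverse term is omitted when A4 is not assumed. Each summand has an exponential tail beyond $C\log N$. Therefore

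$$\mathbb E\chi_\nu^4\le C(k\log N)^4,\qquad \mathbb E[\chi_\nu1_{\mathcal B_\nu}]\le Ck\big(hN^{-\epsilon}\log N+N^{-2}\big)\le CL^2N^{-\epsilon}. \tag{21}$$

Blocks whose indices differ by more than $N$ use disjoint samples. Splitting the indices into residue classes and applying Kolmogorov's strong law gives, almost surely,

$$\limsup_r\frac1r\sum_{\nu\le r}\chi_\nu1_{\mathcal B_\nu}\le1,\qquad\limsup_r\frac1r\sum_{\nu\le r}\chi_\nu^2\le C(k\log N)^2. \tag{22}$$

Also, $\chi_r/r\to0$ almost surely by the Borel-Cantelli lemma.

## 4.1 Upper Bound on the Rate

Use (20) on the good blocks and $\chi_\nu$ on the others. This gives

$$\log\|\Phi(rk,0)\|\le\log\frac{w(rk)}{w(0)}+Cr\log N+\sum_{\nu\le r}\chi_\nu1_{\mathcal B_\nu}. \tag{23}$$

An incomplete final block contributes at most a constant times $\chi_{r+1}$. By (22),

$$\limsup_n\frac1n\log\frac{\|\Phi(n,0)\|^2}{g(n)}\le\frac{C\log N}{k}\le ChL^{-3/4}.$$

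Without noise, (9) gives $\mathrm{MSD}(n)\asymp g(n)|P(0)|^2e^{O(hn/N)}$. This proves (6).

## 4.2 Lower Bound on the Rate

The direction of $P(n)$ at the start of a block depends on samples that the block also uses. Statement 2 of Proposition 1 therefore cannot be applied to that direction. We apply it instead to derivatives with respect to fresh samples.

Assume A4. Include all Type II subspaces in the definition of a good block, and shift the block to start at time zero. Let $v$ be any unit vector determined by the samples at times $t<0$. Solve (10) with $f(0)=v$ and all other inputs zero, and put

$$\phi=p(k)=\Phi(k,0)v/w(k).$$

### 4.2.1 Some derivative is not small

Fix $\alpha=(j,t)$ with $0\le t<k$, and write $\partial$ for differentiation with respect to $s_\alpha$. Differentiating (10) shows that $\partial\phi=\Theta(f',z')$, where

$$f'(0)=0,\qquad f'(n+1)=-\frac{w(n)}{w(n+1)}\,\partial Y^T(n)\,e(n),\qquad z'(n)=\partial Y(n)\,p(n). \tag{24}$$

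This input lies in the Type II subspace for $(j,t)$. Statement 2 is an operator-norm bound, so it applies to this random input. Under A4 we have $\Xi\ge I/C$. Keeping only the coordinate $f_0'(t+1)$ gives, on a good block,

$$|\partial\phi|^2\ge\frac1C|(f',z')|^2\ge\frac{e_j^2(t)}{CN}. \tag{25}$$

Let $e_*$ be the maximum of $|e_j(t)|$ over all $j$ and all $t<k_0$. For $n<k_0$, eq. (10) gives

$$Y(n)v=w(n)e(n)+Y(n)\sum_{l<n}w(l)Y^T(l)e(l). \tag{26}$$

In this range $w\asymp1$, and $\|Y(n)\|\le N$ on $\mathcal E$. Statement 3 and (26) yield $1/C\le|\mathsf Yv|\le CN^4e_*$. By (25), some fresh sample satisfies

$$|\partial\phi|\ge N^{-5}. \tag{27}$$

Moving this sample by at most one changes $\mathcal L$ by at most $C\sqrt{L/N}$, by (13). The bound $\|\mathcal L^{-1}\|\le L^{O(1)}$ therefore persists. Differentiating (12) twice gives $|\partial^2\phi|\le L^{O(1)}N^{-1/2}\le1$ throughout that interval.

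### 4.2.2 The output is rarely small

Put $C_2=5+15B$. Fix a fresh index $\alpha$, and condition on all other samples. Let $\mathcal I$ be the set of values $s\in[-N,N]$ of $s_\alpha$ for which

$$|\phi(s)|\le N^{-C_2},\qquad|\phi'(s)|\ge N^{-5},\qquad|\phi''|\le1\ \text{on }[s-1,s+1].$$

If $s,s'\in\mathcal I$ and $|s-s'|\le N^{-5}$, Taylor's formula gives

$$2N^{-C_2}\ge|\phi(s')-\phi(s)|\ge\tfrac12N^{-5}|s-s'|.$$

Hence $\mathcal I$ is covered by $2N^6$ intervals of length $4N^{-15B}$. By A4, it has probability at most $8BN^{-9}$. There are at most $BN^2$ fresh indices. Thus the event $\mathcal S$ that the block is good and $|\phi|\le N^{-C_2}$ satisfies

$$\mathbb P(\mathcal S\mid\text{samples at times }t<0)\le N^{-6}. \tag{28}$$

### 4.2.3 Joining the blocks

In each block, take $v$ to be the direction of $P$ at its start. This is well defined by Lemma 4. Let $\mathcal S_\nu$ be the corresponding event. Then

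$$\log\frac{|P(rk)|}{w(rk)}\ge\log\frac{|P(0)|}{w(0)}-C_2r\log N-\sum_{\nu\le r}\chi_\nu(1_{\mathcal B_\nu}+1_{\mathcal S_\nu}).$$

Eq. (28) and the strong law for bounded martingale differences give $\limsup_r r^{-1}\sum_{\nu\le r}1_{\mathcal S_\nu}\le N^{-6}$. By the Cauchy-Schwarz inequality and (22),

$$\limsup_r\frac1r\sum_{\nu\le r}\chi_\nu1_{\mathcal S_\nu}\le CN^{-3}k\log N\le1.$$

Incomplete blocks are again negligible. Hence $\liminf_n n^{-1}\log(|P(n)|^2/g(n))\ge-ChL^{-3/4}$. Together with (9), this proves (7). ∎

## 4.3 Learning Curve

### 4.3.1 Transient behavior

Let $1\le k\le k_*$, and use the block $[0,k]$. Take as test subspaces all coordinate lines and the line of $f(0)=P(0)$. Condition on inputs for which the block is good. By (11),

$$P(k)=P_0+\sum_\iota\eta_\iota t_\iota.$$

Here $P_0=\Phi(k,0)P(0)$, the $\eta_\iota$ are the standardized noise variables, and the vectors $t_\iota$ depend only on the inputs.

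Statement 2 and (14) give the following estimates.

- The initial response satisfies $|P_0|^2=(1+O(1/L))\,b(0,k)^TK(0)$.
- The variable $Q_i(l)$ has $|t_\iota|^2=(1+O(1/L))\,\sigma_q^2\,b_i(l+1,k)$.
- The variable $\zeta_j(l)$ has $|t_\iota|^2=\mathbb E\zeta_j^2(l)\,[g(k)/g(l)]\,(Z_j(l)+O(1/L))$.

By (4), $\sum_jZ_j(l)\asymp M$. By A5, the last estimate therefore has relative error $O(1/L)$ after summation over $j$. Let $\mathsf S=\sum t_\iota t_\iota^T$. Comparison with (9) gives

$$\mathbb E\big[|P(k)|^2\mid\text{inputs}\big]=|P_0|^2+\mathrm{tr}\,\mathsf S=(1+O(1/L))\,\mathrm{MSD}(k). \tag{29}$$

Consider the part of $\mathsf S$ due to $Q(l)$, or to $\zeta(l)$, at one time $l$. The restriction of $\Theta$ to that time has norm $L^{O(1)}$, while the above estimates bound the trace of this part from below. Its norm is thus at most $L^{O(1)}/M$ times its trace. Summing over the parts gives $\|\mathsf S\|\le L^{O(1)}M^{-1}\mathrm{tr}\,\mathsf S$.

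Independence and bounded kurtosis now give

$$\mathrm{Var}\big(|P(k)|^2\mid\text{inputs}\big)\le C\big(P_0^T\mathsf SP_0+\mathrm{tr}\,\mathsf S^2\big)\le L^{O(1)}M^{-1}\mathrm{MSD}^2(k).$$

By Chebyshev's inequality,

$$|P(k)|^2=(1+O(1/L))\,\mathrm{MSD}(k) \tag{30}$$

with probability at least $1-hN^{-\epsilon}-L^{O(1)}/M$. This proves Theorem 2(a).

### 4.3.2 Steady-state behavior

Assume (8), and let $n>k=k_*$. Put $\varrho=M^{-\delta}=L^{-1/4}$, so that $\varrho hk\ge L^{3/4}$.

Write $P(n)=P'+P''$, where $P'$ is the response to the noises in the last $k$ updates. Split $\mathrm{MSD}(n)=\mathrm{MSD}'+\mathrm{MSD}''$ in the same way. Eq. (30) applies to $P'$ and $\mathrm{MSD}'$. Also,

$$\big||P(n)|^2-|P'|^2\big|\le|P'|^2/L+2L|P''|^2.$$

It is therefore enough to show that, with probability at least $1-CL^3N^{-\epsilon}$,

$$|P''|^2+\mathrm{MSD}''\le e^{-\sqrt L}\big(|P(0)|^2+\mathrm{MSD}(n)\big). \tag{31}$$

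By (4) and A5, for every $l$,

$$\mathbf 1^T\gamma(l)\asymp\mathbb E|\zeta(l)|^2+\mathbb E|Q(l)|^2\asymp\mathbf 1^T\gamma(n-1)\le\mathrm{MSD}(n). \tag{32}$$

The required bound on $\mathrm{MSD}''$ follows from (8) and (32) by summing a geometric series.

To bound $P''$, count the blocks backward from time $n$, allowing the earliest one to be shorter. Consider the event $\sum_{\nu\le r}\chi_\nu1_{\mathcal B_\nu}>r$, where $r$ is a power of two. For $r\le N^5$, its probability is at most $CL^2N^{-\epsilon}$ by (21) and Markov's inequality. For $r>N^5$, the sum has variance at most $CN^4r$, so the probability is at most $CN^4/r$. Thus, except with probability $CL^3N^{-\epsilon}$, the sum is at most $2r$ for every integer $r$.

Eq. (8) and Lemma 1 give $g(n)/g(m)\le CNe^{-3\varrho h(n-m)/4}$. The argument for (23) then yields

$$\|\Phi(n,m)\|\le e^{-\varrho h(n-m)/4}\qquad\text{for all }m\le n-k. \tag{33}$$

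Let $u(l)=Y^T(l)\zeta(l)-Q(l)$ be the forcing term in (1). It vanishes when there is no noise. Otherwise $|u(l)|/\sqrt{\mathrm{MSD}(n)}$ is moderate, by (32). A union bound shows that, with probability at least $1-1/N$,

$$|u(l)|\le e^{\varrho h(n-l)/8}\sqrt{\mathrm{MSD}(n)}\qquad\text{for all }l<n-k.$$

Insert these bounds in $P''=\Phi(n,0)P(0)+\sum_{l<n-k}\Phi(n,l+1)u(l)$. The result is

$$|P''|\le N^Ce^{-L^{3/4}/8}\big(|P(0)|+\sqrt{\mathrm{MSD}(n)}\big).$$

Since $\log N\le L^{1/4}$, this proves (31) and Theorem 2(b). ∎

# 5 ANALYSIS OF THE FC-DNLMS ALGORITHM

For NLMS, the middle equation of (10) becomes $\Omega(n)e(n)=Y(n)p(n)+z(n)$. The lower right block of $\mathcal L$ becomes $\Omega$, and (11) and (12) remain valid. Put $\kappa_j=c_j\xi_j=\sum_ia_{ji}(n)$, so that $1/B\le\kappa_j\le B$. Then

$$\Omega_{jj}(n)=\sum_i\frac{a_{ji}(n)}{\kappa_j}s_j^2(n-i),\qquad\frac{a_{ji}(n)}{\kappa_j}\le\frac{B^2}N. \tag{34}$$

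## 5.1 Behavior over One Block

Replace the samples in (34) by the truncated, standardized samples $\tilde s$ of Appendix B. On $\mathcal E$, this changes the sum by at most $CN^{-9\epsilon}$. The new summands are bounded by $CN^{-2\epsilon}$, and their sum has mean one and variance at most $C/N$. Bernstein's inequality and a union bound give $\|\Omega-I\|\le N^{-\epsilon}$ on $\mathcal E$, except with probability $N^{-8}$. Add this bound to the definition of a good block.

Relative to the case $\Omega=I$, the matrices $\mathcal L^{-1}$ and $\Theta E$ change by at most $L^{O(1)}N^{-\epsilon}$. The proof of statement 2 gave the bound $4L^{-2}$, which leaves room for this change. Hence Proposition 1 holds for NLMS.

## 5.2 Long-Term Behavior

Section 4 applies with three changes.

1. The bound $\|A(n)\|\le1+BM$ is now deterministic. Appendix C proves Lemma 4 for NLMS as well.
2. In (24), $z'(n)$ acquires the term $-\partial\Omega(n)e(n)$. This term is supported on node $j$ and on times $n\ge t$. The input thus remains in the same Type II subspace, and (25) is unchanged. In (26), the first term is multiplied by $\Omega(n)$. For $|s_\alpha|\le\tau+1$, the first two derivatives of $\Omega$ have norm at most $CN^{-1/2}$. The bound on $\partial^2\phi$ therefore still holds.
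3. The forcing term contains $Y^T\Omega^{-1}\zeta$. If $y_j^T$ is row $j$ of $Y(n)$, then $\|Y^T(n)\Omega^{-1}(n)\|\le\sum_j\kappa_j/|y_j|$. For each $j$, some $a_{ji}(n)$ is at least $1/(BN)$. This norm is therefore moderate by A1.

This proves Theorems 1 and 2 for the FC-DNLMS algorithm. ∎

# 6 COMPARISON WITH THE INDEPENDENCE THEORY

## 6.1 Cyclostationary Inputs

Suppose that the nodal powers have a common integer period $T_0$, of any length. The matrices $T_\psi(n)$ have positive off-diagonal entries. By Lemma 1, the noise-free model has the rate

$$\lambda_{\rm IT}=\frac1{T_0}\log\mathrm{spr}\big(T_\psi(T_0-1)\cdots T_\psi(0)\big),$$

where spr denotes the spectral radius. Under A1-A4, Theorem 1 shows that $|P(n)|$ converges exponentially with probability one if $\lambda_{\rm IT}<-hM^{-\delta}$. It diverges exponentially with probability one if $\lambda_{\rm IT}>hM^{-\delta}$.

## 6.2 Wide Sense Stationary Inputs

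Suppose that the powers are constant and the nodes have a common kurtosis $\psi$. Take $\mu_j=\lambda/\sigma_{xj}^2$ or $\xi_j=N\lambda$, with $c_j\asymp1/M$ and $\lambda\asymp h$. Then A2 and A3 hold. The noise-free model is multiplied at each step by $1-2\lambda(1-\lambda/\lambda_*)$, where

$$\lambda_*=\frac2{1+(N+\psi-2)\sum_jc_j^2}. \tag{35}$$

Theorems 1 and 2 give the following result.

**Corollary.** *Assume A1 and (5).*

1. *If $\lambda\le(1-M^{-\delta/2})\lambda_*$, the noise-free deviation converges to zero exponentially, almost surely.*
2. *If $\lambda\ge(1+M^{-\delta/2})\lambda_*$ and A4 holds, every nonzero initial deviation diverges exponentially in the absence of noise, almost surely.*
3. *In the first case, assume also A5, with some noise present. For each sufficiently large $n$, with probability at least $1-M^{-\delta}$,*

$$|P(n)|^2=\big(1+O(M^{-\delta})\big)\,\frac{N\lambda^2\sum_jc_j^2\sigma_{nj}^2/\sigma_{xj}^2+N\sigma_q^2}{2\lambda(1-\lambda/\lambda_*)}.$$

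Eq. (35) is the bound in [1, eq. (52)]. It is thus asymptotically the true almost-sure boundary in this regime. Uniform weights maximize it and give $\lambda_*\sim2M/(M+N)$.

The mutual stabilization predicted in [1] is therefore real. For example, an isolated NLMS node with the same step-size has an update determinant $1-\xi_j$, whose modulus is of order $M$. Each node is unstable alone, although the network converges.

## 6.3 Scope of the Results

The theorems concern individual runs. They make no claim about $\mathbb E|P(n)|^2$, which rare input patterns can dominate [10].

The constants $\delta$ and $M_0$ have not been optimized, so the theorems do not certify a particular small network. They also do not resolve the kurtosis correction in (2), which is smaller than their error. Long pulses that switch a fixed fraction of the network simultaneously can violate A3, and are then not covered.

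Some anti-concentration condition is necessary for (7). Take equiprobable binary inputs, uniform weights, $\lambda=1$, and $M=N$ a power of two. With probability one, $\sqrt N\,Y(n)$ is a Hadamard matrix at some time. Then $A(n)=0$, and the noise-free deviation vanishes from that time on, whereas the model stays positive. Eq. (6) and Theorem 2 do cover binary inputs.

# 7 CONCLUSIONS

The FC-DLMS and FC-DNLMS algorithms have been analyzed with their actual delay-line inputs, at step-sizes of the order of the network stability limit. For large networks satisfying the stated assumptions, the following conclusions hold. 1) The independence model gives the almost-sure exponential rate of the deviation, and hence the almost-sure stability boundary. 2) A single run follows the learning curve of the model with high probability, at any given time when the model is uniformly stable. 3) The input distributions have no effect to leading order, given slightly more than four moments. 4) These results hold for slow, moderate and fast smooth power variations, and for filters far longer than the number of nodes. 5) The model succeeds because the correlations caused by the delay line cancel in the large-network limit, as shown by (15) and (16).

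# APPENDIX

## A. Proof of Lemma 1

Let $u(0)=\mathbf 1$ and $u(l+1)=T_lu(l)$, where the $T_l$ are any of the matrices $T(n)$, in any order. Let $\bar u$ denote the average entry of $u$. We first show that $u_i(l)\asymp\bar u(l)$.

Write $\theta_i=(1-d_i)^2$ for the value used at step $l$. By A2 and (4),

$$\theta_iu_i+\frac hB\bar u\le(T_lu)_i\le\theta_iu_i+B^2h\bar u. \tag{36}$$

The row sums of $T_l$ lie in $[e^{-Ch},e^{Ch}]$. For the lower bound, use $\theta_i\ge(1-Bh)^2$ when $h\le1/(2B)$, and use the term $h/B$ otherwise. By symmetry of $T_l$, the ratio $\bar u(l+1)/\bar u(l)$ lies in the same interval.

If $u_i\ge\eta_0\bar u$, then (36) gives

$$(T_lu)_i\ge\big((1-2Bh)\eta_0+h/B\big)\bar u\ge\eta_0e^{Ch}\bar u$$

for a sufficiently small constant $\eta_0>0$. The lower bound follows by induction.

For the upper bound, fix $i$. There is a constant $C_3$ with $|\theta_r-\theta_i|\le C_3h\Delta_{ir}$. Put $\varphi_r=1/(\eta+\Delta_{ir})$, where $M^{-1/B}\le\eta<1$. By A3,

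$$\frac1N\sum_r\varphi_r=\int_0^\infty\frac{\#\{r:\Delta_{ir}\le x\}}{N(\eta+x)^2}\,dx\ge\frac{\log(1/\eta)}{4B}.$$

Choose the constant $\eta$ so that the right side equals $B(C_3+1)$. Let $y(l)=\varphi^Tu(l)/N$. Since $\Delta_{ir}\le B$, we have $\bar u/(1+B)\le y\le\bar u/\eta$. Eq. (36) gives

$$y(l+1)\ge\theta_iy(l)-C_3h\bar u(l)+(C_3+1)h\bar u(l)\ge(\theta_i+\eta h)y(l).$$

It also gives $u_i(l+1)\le\theta_iu_i(l)+B^2(1+B)hy(l)$. By induction, $u_i(l)\le B^2(1+B)y(l)/\eta\le C\bar u(l)$.

Now define $g(n)=N^{-1}\mathbf 1^TT(n-1)\cdots T(0)\mathbf 1$. The bound on $g(n+1)/g(n)$ was shown above. Since $T(m-1)\cdots T(0)\mathbf 1\asymp g(m)\mathbf 1$ entrywise,

$$g(n)\asymp g(m)\,N^{-1}\mathbf 1^Tb(m,n)\asymp g(m)\,b_i(m,n).$$

Finally, $T_\psi-T$ is diagonal with entries $O(h/N)$. Hence $T_\psi(l)b(l+1,n)=(1+O(h/N))\,b(l,n)$ entrywise. Since $T_\psi$ has nonnegative entries, backward induction gives the last assertion. ∎

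## B. Proof of Lemma 3

We use the sharp matrix concentration theorem of [17, Section 2.3.2], which builds on [16, Theorem 2.1], in the following form.

Let $\mathcal H=\mathcal H_0+\sum\tilde s_\alpha\mathcal H_\alpha$ be symmetric of order $m$, with independent $\tilde s_\alpha$ of zero mean and unit variance. Let $\sigma^2=\|\sum\mathcal H_\alpha^2\|$. Let $v^2$ be the norm of the covariance matrix of the entries of $\mathcal H$, and suppose that $\|\tilde s_\alpha\mathcal H_\alpha\|\le R_0$. For $t\ge0$, with probability at least $1-2me^{-t}$, every eigenvalue of $\mathcal H$ is within

$$C_0\big[(v\sigma)^{1/2}(\log m)^{3/4}+vt^{1/2}+R_0^{1/3}\sigma^{2/3}t^{2/3}+R_0t\big] \tag{37}$$

of the spectrum of $\hat{\mathcal H}$. The constant $C_0$ is universal. The parameter $\sigma_*$ of [17] has been replaced by its upper bound $v$.

Put $q=4+1/B$, and let $\tilde s_\alpha$ be the standardized version of $s_\alpha1_{\{|s_\alpha|\le\tau\}}$. Before standardization, its mean is $O(\tau^{1-q})$ and its variance is $1-O(\tau^{2-q})$. Hence $|\tilde s_\alpha|\le2\tau$ and $\mathbb E\tilde s_\alpha^4\le C$. On $\mathcal E$,

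$$|s_\alpha-\tilde s_\alpha|\le C\tau^{3-q}\le CN^{-1/2-8\epsilon}.$$

Let $\tilde{\mathcal X}$ be $\mathcal X$ evaluated at these variables. Disjointness of the supports and (13) give $\|\mathcal X-\tilde{\mathcal X}\|_F\le CLN^{-8\epsilon}$ on $\mathcal E$.

Apply (37) to $\mathcal H=\begin{bmatrix}0&\tilde{\mathcal X}\\\tilde{\mathcal X}^T&0\end{bmatrix}$ with $t=15\log N$. Admissibility gives

$$\sigma^2\le CL,\qquad v^2\le2\max_\alpha\|\mathcal X_\alpha\|_F^2\le CL^2/M,\qquad R_0\le C\sqrt L\,N^{-\epsilon}.$$

The spectrum of $\hat{\mathcal H}$ avoids $(-1/K_0,1/K_0)$. On $\mathcal E$, except with probability $N^{-11}$, the smallest singular value of $\mathcal X$ is therefore at least

$$1/K_0-CL^2M^{-\epsilon/3}\ge1/(2K_0).\qquad∎$$

## C. Proof of Lemma 4

Let $\pi$ be a real polynomial of degree two in the samples, with a second-degree coefficient of modulus at least one. For some $\alpha$, the derivative $\partial_\alpha\pi$ is affine in one sample with slope of modulus at least one. By A4, $\mathbb P(|\partial_\alpha\pi|\le\sqrt x)\le Bx^{1/(2B)}$.

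If $|\partial_\alpha\pi|>\sqrt x$ and $|\pi|\le x$, the logarithmic derivative shows that $s_\alpha$ is within $2\sqrt x$ of one of the at most two complex roots of $\pi$ in that variable. Hence $\mathbb P(|\pi|\le x)\le Cx^{1/(2B)}$.

Fix $n$, and let $y_j^T$ be row $j$ of $Y(n)$. A symmetric $N\times N$ matrix $G$ has an entry of modulus at least $\|G\|/N$. Since $a_{ji}(n)\ge1/(BN)$, for every symmetric $G\ne0$ independent of $y_j$ and every real $u$,

$$\frac{\|G\|}{|y_j^TGy_j-u|}\quad\text{is moderate.} \tag{38}$$

Let $A=A(n)$, and let $A_j$ be $A$ with the term of node $j$ removed.

*LMS.* The determinants of $A$ and $A_j$ are nonzero polynomials in independent atomless variables. Both matrices are thus almost surely invertible. The Sherman-Morrison formula gives

$$A^{-1}=I+\sum_j\frac{A_j^{-1}y_jy_j^T}{1-y_j^TA_j^{-1}y_j}.$$

Each term has moderate norm, by (38) with $G=A_j^{-1}$.

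*NLMS.* Here $A=I-\sum_j\kappa_jy_jy_j^T/|y_j|^2$. The determinants of $A$ and $A_j$ are rational functions. They are nonzero when all the $y_l$ are parallel, because any $M-1$ of the $\kappa_l$ sum to more than one. Both matrices are again almost surely invertible.

Put $G_j=I-\kappa_jA_j^{-1}$. Then

$$A^{-1}=I+\sum_j\frac{\kappa_jA_j^{-1}y_jy_j^T}{y_j^TG_jy_j},\qquad\kappa_j\|A_j^{-1}\|\le1+\|G_j\|.$$

By (38), it remains to show that $1/\|G_j\|$ is moderate. Since $G_jA_j=A_j-\kappa_jI$, we have $\|G_j\|\ge|(A_j)_{01}|/(1+BM)$. Choose $l\ne j$, and condition on all nodes other than $l$. Then $|y_l|^2(A_j)_{01}$ is a quadratic form in $y_l$ whose matrix has the off-diagonal entry $-\kappa_l/2$. A further use of (38) shows that $1/|(A_j)_{01}|$ is moderate. ∎
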